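# The Complexity of Contractibility for Edit-based Soft Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A global constraint is contractible when filtering on it stays sound as variables are appended. For soft constraints whose violation measure is a weighted edit distance, Maher showed that contractibility is automatic unless transposition is strictly the cheapest edit operation, and that otherwise it can fail. We ask how hard it is to tell, given a finite automaton, whether its open soft REGULAR constraint is contractible. We characterize contractibility by a condition on removing one letter from a word of the language, and use it to answer the question for every fixed choice of rational or infinite weights. When transposition is strictly cheapest and has positive cost, the problem is PSPACE-complete if insertion or substitution is allowed, and undecidable if both are forbidden. When transposition is the only free operation, the problem is coNEXP-complete, with the alphabet part of the input. This last case corrects a claim that such constraints are always contractible. All three lower bounds hold for deterministic automata.

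## 1 Introduction

An open global constraint may receive new variables after propagation has begun (Barták 2003). A propagator written for the closed constraint can then be unsound, since it may discard a value that a later variable would have supported. Maher (2017) identified the constraints for which this never happens, and called them *contractible*. Anyone who wishes to reuse a closed propagator therefore needs to know whether the constraint at hand is contractible.

For the hard REGULAR constraint (Pesant 2004) this amounts to testing whether a regular language is prefix-closed. The test takes linear time for deterministic automata (Maher 2017) and is PSPACE-complete for nondeterministic ones (Brzozowski et al. 2009).

Much less is known for soft constraints. The edit-based soft REGULAR constraint bounds the cost of editing a word into a solution (van Hoeve et al. 2006). In Maher's open form the word is edited into a prefix of a solution, with weights $\alpha,\beta,\gamma,\delta$ for substitution, insertion, deletion and transposition. Write $\mu=\min\{\alpha,\beta,\gamma\}$. Maher proved that the constraint is contractible for every language if $\mu\le\delta$, and gave a language for which it is not if $\delta<\mu$. This leaves the questions of which languages give contractible constraints when $\delta<\mu$, and whether they can be recognised.

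We answer both. The complexity of recognition, for fixed rational or infinite weights and an input automaton, is as follows.

| Weights | Is the soft constraint contractible? |
|---|---|
| $\mu\le\delta$ | always (Maher 2017) |
| $0<\delta<\mu$, with $\alpha$ or $\beta$ finite | PSPACE-complete |
| $0<\delta<\mu$, with $\alpha=\beta=\infty$ | undecidable |
| $0=\delta<\mu$ | coNEXP-complete |

The PSPACE and undecidability results hold over fixed alphabets, while the coNEXP lower bound uses an alphabet that grows with the input. As an example of the third row, charge 1 for a transposition and 2 for a deletion, and allow no other edits. Then no algorithm can tell, from a deterministic automaton, whether closed filtering is safe for its open soft constraint.

Section 2 fixes notation. Section 3 characterizes contractibility for arbitrary languages and weights, and Section 4 derives the classification from that characterization. Section 5 treats context-free languages and discusses related work.

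## 2 Background

Words are over a finite alphabet $\Sigma$, and $\varepsilon$ is the empty word. We write $|w|_a$ for the number of occurrences of $a$ in $w$. The *Parikh vector* of $w$ is $\Psi(w)=(|w|_a)_{a\in\Sigma}$. The set of prefixes of words of $L$ is $P(L)$, and $L$ is *prefix-closed* if $P(L)=L$. Subsequences need not be contiguous.

The edit operations are substituting a letter, inserting a letter, deleting a letter, and transposing two adjacent letters. Their weights $\alpha,\beta,\gamma,\delta$ lie in $\mathbb Q_{\ge0}\cup\{\infty\}$. An infinite weight forbids the operation, and $\infty\cdot0=0$. Let $d(u,v)$ be the least total weight of a sequence of operations that turns $u$ into $v$, and let $d(u,L)=\min_{v\in L}d(u,v)$. A letter may be edited any number of times. The function $d$ satisfies the triangle inequality but need not be symmetric.

**Definition 1** (Maher 2017). Let $L$ be the prefix-closure of the language of a satisfiable constraint. The *open edit-based violation measure* of the constraint is $m_L(w)=d(w,L)$. The measure is *contractible* if $m_L(w)\le m_L(wa)$ for all words $w$ and letters $a$.

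The soft constraint $m_L(\vec X)\le Z$ is contractible exactly when its measure is. From now on $L$ is nonempty and prefix-closed, and we write $m$ for $m_L$ when $L$ is clear. If $\gamma$ is finite then $m$ takes only finite values.

**Definition 2.** For fixed weights, CONTRACTIBILITY is the following problem. Given an alphabet and a finite automaton $\mathcal A$ with a nonempty language, decide whether $m_L$ is contractible, where $L=P(L(\mathcal A))$.

By trimming $\mathcal A$ and making every state final, we may assume that $\mathcal A$ accepts $L$ itself.

We use the traces of Lowrance and Wagner (1975). A *trace* from $u$ to $v$ is a partial matching between the positions of $u$ and those of $v$. Pairs $(i,p)$ and $(i',p')$ *cross* if $i<i'$ and $p>p'$. A trace is charged:

- $\alpha$ for each pair with different letters;
- $\beta$ for each unmatched position of $v$;
- $\gamma$ for each unmatched position of $u$;
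- $\delta$ for each crossing.

The least cost of a trace is $d(u,v)$. Indeed, following the letters through an edit gives a trace of no greater cost. Conversely, a trace is realised at its cost by deletions, then transpositions, then substitutions, then insertions. We call such an edit *normal*.

**Lemma 1.** *Consider a trace from $u$ to $v$, and positions $p<p'$ of $v$ that carry the same letter.*

1. *If both are matched and their pairs cross, then exchanging their partners lowers the number of crossings and leaves the other charges unchanged.*
2. *If $p$ is matched with the last position of $u$ and $p'$ is unmatched, then using $p'$ in place of $p$ does not raise the cost.*

*Proof.* For the first part, exchanging the entries of an inverted pair in a permutation lowers its number of inversions. For the second, the pair at the last position of $u$ crosses exactly the pairs that end further right in $v$. ∎

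## 3 Characterizing Contractibility

Definition 1 compares two minima over all words. We now reduce it to a condition on the words of $L$. The idea is that an appended letter can only help by travelling left to fill a gap. The measure is contractible when every such gap can be dealt with at least as cheaply without that letter.

**Definition 3.** A *removal* from $L$ is a triple $(x,a,y)$, where $a$ is a letter and $xay\in L$. It is *final* if $a$ does not occur in $y$. It is *repairable* if, for every subsequence $z$ of $y$,
$$m(xz)\le\delta|z|+\beta(|y|-|z|).\tag{1}$$

Two special cases will be used often. If $xy\in L$ then the removal is repairable, by inserting the letters of $y$ that are missing from $z$. If $\beta=\infty$ then the removal is repairable iff $m(xy)\le\delta|y|$.

**Theorem 2.** *For all weights and every nonempty prefix-closed language $L$, the following are equivalent.*

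1. *$m_L$ is contractible.*
2. *Every removal from $L$ is repairable.*
3. *Every final removal from $L$ is repairable.*

*Proof.* The word $xza$ can be edited into $xay$ by $|z|$ transpositions and $|y|-|z|$ insertions. If $m$ is contractible then $m(xz)\le m(xza)$, and (1) follows. So the first statement implies the second, which implies the third.

Assume the third. Let $b$ be a letter with $m(wb)<\infty$, and take a trace of cost $m(wb)$ from $wb$ to some $v\in L$. If the last position of $wb$ is unmatched, dropping it gives $m(w)\le m(wb)$.

Otherwise, by Lemma 1, we may assume that it is matched with the last occurrence in $v$ of some letter $a$. This gives a final removal with $v=xay$. Let $z$ be the subsequence of $y$ formed by its matched positions. The pair at the last position of $wb$ crosses exactly $|z|$ pairs. Discard that pair, together with its two positions, and discard the unmatched positions of $y$. What remains is a trace from $w$ to $xz$. Hence
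$$m(wb)\ \ge\ d(w,xz)+\delta|z|+\beta(|y|-|z|)\ \ge\ d(w,xz)+m(xz)\ \ge\ m(w).\qquad∎$$

The first part of the next corollary is Theorem 21 of Maher (2017). We include the short derivation so that infinite weights are explicitly covered.

**Corollary 3.**

1. *If $\mu\le\delta$ then $m_L$ is contractible.*
2. *If $0=\delta<\mu$ then $m_L$ is contractible iff $\Psi(L)$ is downward closed in $\mathbb N^\Sigma$.*

*Proof.* For the first part we verify (1). It holds for $z=\varepsilon$ because $x\in L$, so let $z\ne\varepsilon$. If $\gamma\le\delta$, delete $z$. If $\alpha\le\delta$, overwrite $z$ by the prefix of $ay$ of the same length. If $\beta\le\delta$, insert $a$ and the missing letters of $y$.

In the second part, $m(w)=0$ iff $\Psi(w)\in\Psi(L)$. The instances of (1) with $z=y$ thus say that $\Psi(L)$ is downward closed. Conversely, if it is downward closed then the left side of (1) is always 0. ∎

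**Example 1.** If $L$ is closed under subsequences then $m_L$ is contractible for all weights. This covers CONTIGUITY, whose language is $0^*1^*0^*$. It also covers the prefix-closure of any constraint that is indifferent to the order of its variables.

**Example 2.** Let $L=\{\varepsilon,a,ab\}$. Then $m(b)=\mu$ and $m(ba)\le\delta$. So $m$ is not contractible when $\delta<\mu$, and this includes $\delta=0$.

Corollary 23 of Maher (2017) asserts contractibility whenever some weight is 0. It therefore fails when $\delta$ is the only zero weight, as Example 7 of that paper also shows. The approximations called $m_4$ and $m_5$ in its Proposition 26 rely on this case and need not be contractible: for our $L$, both have value $\mu$ on $b$ and at most $\delta$ on $ba$. The approximations $m_1,m_2,m_3$ are unaffected.

## 4 Classifying Edit-based Measures

We can now state the main result.

**Theorem 4.** *Fix weights in $\mathbb Q_{\ge0}\cup\{\infty\}$ with $\delta<\mu$.*

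1. *If $\delta>0$ and $\min\{\alpha,\beta\}<\infty$, then CONTRACTIBILITY is PSPACE-complete.*
2. *If $\delta>0$ and $\alpha=\beta=\infty$, then it is $\Pi^0_1$-complete, and hence undecidable.*
3. *If $\delta=0$, then it is coNEXP-complete.*

*The upper bounds hold for nondeterministic automata, and the lower bounds hold for deterministic automata. The first two lower bounds need at most 7 and 17 letters, respectively.*

The three parts are proved in the three subsections below. In the first two we scale the weights so that $\delta=1$. Every other operation then costs more than 1.

### 4.1 Measures with Insertion or Substitution

When letters can be created, only removals near the end of a word need to be examined.

**Lemma 5.** *Suppose that $1=\delta<\mu$, that $\min\{\alpha,\beta\}<\infty$, and that $L$ is accepted by an automaton with $n$ states. If $m$ is not contractible, there is an unrepairable removal $(x,a,y)$ with $|y|<\lceil\beta\rceil n$ if $\beta<\infty$, and with $|y|<\alpha|\Sigma|$ if $\beta=\infty$.*

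*Proof.* Choose an unrepairable removal, not necessarily final, with $|y|$ least. Let $z$ violate (1).

Suppose $\beta<\infty$. Insertions give $m(xz)\le\beta+\beta(|y|-|z|)$, so $|z|<\beta$. Write $y=y_0z_1y_1\cdots z_ky_k$, where $z_1,\dots,z_k$ are the letters of $z$. If some $y_i$ had length at least $n$, we could cut a loop within $y_i$ out of an accepting run on $xay$. This would keep the left side of (1) and lower its right side, contradicting minimality. Hence $|y|<(k+1)n\le\lceil\beta\rceil n$.

Suppose $\beta=\infty$, so that $m(xy)>|y|$. Assume that a letter $b$ occurs $k\ge\alpha$ times in $y$, and write $y=y_0b\,y_1b\cdots y_{k-1}b\,y_k$. In $xy$, turn each factor $y_ib$ into $by_i$. This takes $|y|-k-|y_k|$ transpositions. Then replace the $b$ that now follows $x$ by $a$. The result is $x'y_k$, where
$$x'=x\,a\,y_0\,b\,y_1\cdots b\,y_{k-1}.$$
Since $x'by_k=xay$, the triple $(x',b,y_k)$ is a removal, and by minimality $m(x'y_k)\le|y_k|$. Thus $m(xy)\le|y|-k+\alpha\le|y|$, a contradiction. So every letter occurs fewer than $\alpha$ times in $y$. ∎

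The word $x$ may still be very long, so we must evaluate (1) without storing it.

**Lemma 6.** *Let $1=\delta<\mu$. Given $\mathcal A$ and a bound $\theta$, one can decide whether $m(w)\le\theta$ while reading $w$ once from left to right, in space polynomial in $\theta$ and the size of $\mathcal A$.*

*Proof.* Let $w\neq\varepsilon$, and consider a normal edit of $w$ with cost at most $\theta$. It has at most $\theta$ operations. Let $w'$ be the word left after the deletions. Call a position of $w$ *blocked* if it is deleted, or if it becomes position $i$ of $w'$ and some transposition acts on positions $i,i+1$. At most $\theta$ positions are blocked. Cutting $w$ after each unblocked position splits the edit into independent edits of factors of length at most $\theta+1$.

Let $L_{pq}$ be the set of words that lead from state $p$ to state $q$. Put $F_0(q)=0$ for initial states and $F_0(q)=\infty$ for the others. For $i>0$ put
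$$F_i(q)=\min\{F_j(p)+d(w_{j+1}\cdots w_i,\,L_{pq})\ :\ p\text{ a state},\ 0\le j<i,\ i-j\le\theta+1\},$$
replacing any value above $\theta$ by $\infty$. All states are final, so the splitting shows that $m(w)\le\theta$ iff some $F_{|w|}(q)$ is finite.

To compute $F_i$ we need only the last $\lfloor\theta\rfloor+1$ letters and the same number of earlier rows $F_j$. Each distance in the recurrence, if it is at most $\theta$, is found in polynomial space by enumerating all sequences of at most $\theta$ operations. ∎

**Proposition 7.** *If $0<\delta<\mu$ and $\min\{\alpha,\beta\}<\infty$, then CONTRACTIBILITY is in PSPACE.*

*Proof.* Guess $a$, a word $y$ within the bound of Lemma 5, and a subsequence $z$ for which the right side $\theta$ of (1) is finite. The weights are fixed, so $\theta$ is polynomially bounded. Guess $x$ one letter at a time. Check that $xay\in L$ by simulating $\mathcal A$, and check that $m(xz)>\theta$ by Lemma 6. This recognises the uncontractible instances in nondeterministic polynomial space, and Savitch's theorem gives the result. ∎

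For the lower bound we use a single transposition to choose among several automata.

**Proposition 8.** *If $0<\delta<\mu$, then CONTRACTIBILITY is PSPACE-hard for deterministic automata over 7 letters.*

*Proof.* Given deterministic automata for $L_1,\dots,L_k\subseteq\{0,1\}^*$, deciding whether $\bigcap_iL_i=\emptyset$ is PSPACE-complete (Kozen 1977). Let $\Delta=\{0,1,\#\}$ and
$$N_i=\{u\#t: u\in L_i,\ t\in\Delta^*\text{ contains both }0\text{ and }1\},\qquad M_i=\Delta^*\setminus N_i.$$
Then $\bigcap_iL_i=\emptyset$ iff $\bigcup_iM_i=\Delta^*$.

Each $M_i$ is closed under erasing the last occurrence of a letter. To see this, let $xy=u\#t\in N_i$, and let $c\in\Delta$ not occur in $y$. Since $c$ occurs in $\#t$, the word $y$ is a suffix of $t$. Hence $xcy\in N_i$.

Take new letters $e,f,p,q$. Let $H=\{e,f\}$, $h=(ef)^k$ and $h_i=(ef)^{i-1}fe(ef)^{k-i}$. Define
$$U=H^{\le2k}\Delta^*\{\varepsilon,p\}\ \cup\ H^{<2k}\Delta^*\{q,pq\},\qquad L=U\ \cup\ h\Delta^*pq\ \cup\ \bigcup_ih_iM_iq.$$
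The language $U$ is closed under subsequences, and $L$ is prefix-closed. A deterministic automaton of polynomial size accepts $L$. It counts the initial letters from $H$ while comparing them with $h,h_1,\dots,h_k$, and afterwards simulates at most one of the given automata.

Every final removal from $L$ leaves a word of $L$, except for the removals $(hu,p,q)$ with $u\in\Delta^*$. For these, (1) is trivial when $z=\varepsilon$, and reads $m(huq)\le1$ when $z=q$. Since $huq\notin L$ and $\mu>1$, this says that one transposition takes $huq$ into $L$.

The words of $L$ with $2k$ letters from $H$, one $q$ and no $p$ are those of $\bigcup_ih_iM_iq$. So the transposition must turn $h$ into some $h_i$ with $u\in M_i$. By Theorem 2, $m_L$ is contractible iff $\bigcup_iM_i=\Delta^*$. ∎

### 4.2 Measures without Insertion or Substitution

Throughout this subsection $\alpha=\beta=\infty$ and $1=\delta<\gamma\le\infty$. A removal $(x,a,y)$ is now repairable iff $m(xy)\le|y|$. Removing the first letter of a word therefore gives a budget of one unit for each remaining letter.

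**Lemma 9.** *Let $M,N\subseteq\Sigma^*$ be nonempty prefix-closed languages with contractible measures. Let $\diamond\notin\Sigma$ and $L=M\cup\diamond N$. Then $m_L$ is contractible iff $d(y,M)\le|y|$ for all $y\in N$. Moreover, $m_L(y)=d(y,M)$ and $m_L(y\diamond)\le|y|$ for all $y\in N$.*

*Proof.* No permitted operation creates $\diamond$, so $m_L(y)=d(y,M)$. Moving $\diamond$ to the front gives $m_L(y\diamond)\le|y|$. By Theorem 2 for $M$ and $N$, every removal of a letter other than $\diamond$ is repairable. The remaining removals are $(\varepsilon,\diamond,y)$ with $y\in N$, and Theorem 2 for $L$ gives the claim. ∎

We will encode sequences of counter instructions so that correct halting runs exceed this budget and incorrect ones do not.

Let $\Gamma=\{\mathsf{inc}_i,\mathsf{dec}_i,\mathsf{test}_i: i=1,2,3\}$ and $T=\mathsf{test}_1\mathsf{test}_2\mathsf{test}_3$. An *$i$-segment* of a word is a maximal factor without $\mathsf{test}_i$. A word is *balanced* if, for each $i$, every $i$-segment contains equally many $\mathsf{inc}_i$ and $\mathsf{dec}_i$. Equivalently, when the word is executed on three integer counters that start at zero, every test finds its counter at zero and all counters end at zero.

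**Lemma 10.** *From a two-counter machine one can construct a regular language $R\subseteq T\Gamma^*T$ that contains a balanced word iff the machine halts when started with empty counters.*

*Proof.* We may assume that the machine empties its counters before halting. Label the edges of its control graph as follows. An increment of counter $i$ gets $\mathsf{inc}_i$, and a branch taken when the counter is zero gets $\mathsf{test}_i$. A branch that decrements a positive counter gets
$$\mathsf{dec}_i\,(\mathsf{dec}_i\,\mathsf{inc}_3)^*\,\mathsf{test}_i\,(\mathsf{inc}_i\,\mathsf{dec}_3)^*\,\mathsf{test}_3 .$$
With counter 3 initially zero, these two tests can be passed iff counter $i$ is positive, and the net effect is then to decrement it. Let $R$ consist of the labels of paths from start to halt, with $T$ added at both ends. ∎

**The encoding.** The alphabet $\Sigma$ consists of $a_i,b_i,c_i,t_i$ for $i=1,2,3$, together with the letters of a word $\pi$ chosen below. There are four kinds of *block*:

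- the *up* block $a_ib_ic_i$, of index $i$;
- the *down* block $b_ia_ic_i$, of index $i$;
- the *test* block $t_i$;
- the *ballast* block $\pi$, which has a *target form* $\bar\pi$.

If $\gamma<\infty$, let $\pi$ be a single letter $j$, and put $\bar\pi=\varepsilon$ and $\eta=\gamma-1$. If $\gamma=\infty$, put $\pi=j_1j_2j_3j_4$, $\bar\pi=j_4j_3j_2j_1$ and $\eta=2$. In both cases $\eta>0$ and $d(\pi,\bar\pi)=|\pi|+\eta$. Thus ballast costs more to repair than it adds to the budget.

Choose a positive integer $s$ such that $r=2\eta s$ is an integer. When $\gamma=\infty$ take $s=1$, so that $r=4$. With a new symbol $\mathsf{end}$, define a morphism $h$ by
$$h(\mathsf{inc}_i)=(a_ib_ic_i)^r\pi^{5s},\qquad h(\mathsf{dec}_i)=(b_ia_ic_i)^r\pi^{5s},\qquad h(\mathsf{test}_i)=t_i^r\pi^{2s},\qquad h(\mathsf{end})=\pi.$$
We call these images *codewords*. Let $R^\dagger=(\Gamma\cup R\,\mathsf{end})^*$. This is the prefix-closed set of words in which every $\mathsf{end}$ is immediately preceded by a factor from $R$. We define three regular languages.

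- $Y$ is the set of prefixes of words of $h(R^\dagger)$ that end at a block boundary.
- $K$ is the set of sequences of up blocks, down blocks, test blocks and copies of $\bar\pi$ in which, for each $i$, any up block and any down block of index $i$ have a $t_i$ between them.
- $G$ is a set of permitted tails. If $\gamma=\infty$, it is the set of words that omit at least one letter of $\Sigma$. If $\gamma<\infty$, it is $\Sigma^{\le k}$, where $k=2+\lceil 3\gamma B/2\rceil$ and $B=3r+5s+1$.

In words of $K$, nonempty copies of $\bar\pi$ also count as blocks. The tails are there to meet the hypotheses of Lemma 9.

**Lemma 11.** *$KG$ and $YG$ are prefix-closed and have contractible measures.*

*Proof.* Let $M$ be $K$ or $Y$. Then $M$ is closed under prefixes that end at a block boundary. The set $G$ is closed under subsequences and contains every proper prefix of a block. Hence $MG$ is prefix-closed.

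Consider a final removal with $xay=vg$, where $v\in M$ and $g\in G$. If the removed letter lies in $g$ then $xy\in MG$. Otherwise $v=v_1(x'ay')v_2$, where $x'ay'$ is a block, $v_1\in M$, $x=v_1x'$ and $y=y'v_2g$.

Suppose $\gamma=\infty$. No block repeats a letter, so $x'y$ omits $a$. Hence $xy=v_1(x'y)\in MG$.

Suppose $\gamma<\infty$. If $|y|\le k-2$ then $x'y\in G$, and again $xy\in MG$. Otherwise $\gamma B\le2|y|/3$, so it suffices to show that $d(xy,MG)\le\gamma B+|y|/3$. There are three cases.

- Let $M=Y$. Delete the rest of the codeword, possibly incomplete, that contained the removed letter. Also delete the next codeword $h(\mathsf{end})$ in $v$, if there is one. Every remaining $\mathsf{end}$ keeps its factor from $R$, so the result is in $YG$. At most $B$ letters are deleted.
- Let $M=K$, and let the block be an up or down block. Delete its other two letters.
- Let $M=K$, and let the block be $t_i$. Convert all up and down blocks of index $i$ in $v_2$ to the kind of the last such block in $v_1$, or to up blocks if there is none. This takes at most $|y|/3$ transpositions, and the result is in $KG$.

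So every final removal is repairable, and Theorem 2 applies. ∎

Define the *nominal cost* $\nu(y)$ of a sequence of blocks by charging $1/2$ for each up or down block and $|\pi|+\eta$ for each ballast block. The contribution of a block to $\nu(y)-|y|$ is $-5/2$ for an up or down block, $-1$ for a test block, and $\eta$ for ballast.

Since $r=2\eta s$, these contributions sum to zero over the codeword of any letter of $\Gamma$. Since ballast comes last, they sum to at most zero over any initial blocks of such a codeword. Therefore, if $y\in Y$ contains $n$ codewords $h(\mathsf{end})$, then
$$\nu(y)\le|y|+n\eta,\quad\text{with equality if all codewords of }y\text{ are complete.}\tag{2}$$

An *$i$-stretch* of a word over $\Sigma$ is one of the possibly empty factors obtained by splitting it at the occurrences of $t_i$.

**Lemma 12.** *If $R$ contains no balanced word, then $d(y,KG)\le|y|$ for all $y\in YG$.*

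*Proof.* A tail can be left untouched, so it suffices to show that $d(y,K)\le|y|$ for $y\in Y$. Convert each ballast block to $\bar\pi$. In each $i$-stretch, convert the less frequent kind among the up and down blocks of index $i$ to the other kind, with one transposition per block. The result is in $K$. The cost is $\nu(y)-D/2$, where $D$ is the sum, over all $i$ and all $i$-stretches, of the absolute difference between the numbers of up and down blocks of index $i$.

Let $y$ contain $n$ codewords $h(\mathsf{end})$. They are preceded by the encodings of $n$ disjoint factors from $R$. Each factor has an unbalanced $i$-segment for some $i$. Because the factor begins and ends with $T$, this segment lies between two occurrences of $\mathsf{test}_i$ within the factor. Each factor therefore contributes its own term of at least $r$ to $D$. By (2), the cost is at most $|y|+n\eta-nr/2\le|y|$. ∎

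The converse needs a lower bound on all edits, including those that ignore the block structure.

**Lemma 13.** *Let $u\in R$ be balanced, and put $y_n=h((u\,\mathsf{end})^n)$. There are a word $\tau$ and a constant $C$ such that, for all $n$, we have $y_n\tau\in YG$ and*
$$d(y_n\tau,KG)\ge|y_n\tau|+n\eta-C.$$

*Proof.* By (2), $\nu(y_n)=|y_n|+n\eta$. Every $i$-stretch of $y_n$ has equally many up and down blocks of index $i$.

*Case $\gamma<\infty$.* Take $\tau=\varepsilon$ and $C=\gamma k$. A tail can be deleted at cost at most $\gamma k$, so it suffices to prove that $d(y_n,K)\ge\nu(y_n)$. We use a potential function.

In an arbitrary word $w$, give each occurrence of $a_i$, $b_i$ or $c_i$ a sign, by comparing it with the previous occurrence of one of these three letters, or with $c_i$ if there is none. The sign is $+$ if it is the successor of that letter in the cycle $a_i\to b_i\to c_i\to a_i$. It is $-$ if it is the predecessor, and $0$ if the letters are equal.

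For each $i$-stretch take the smaller of its number of $+$ signs and its number of $-$ signs, counting letters of index $i$ only. Let $\Phi_i(w)$ be the sum of these minima, and put
$$\Phi(w)=\gamma|w|_j+\tfrac13\big(\Phi_1(w)+\Phi_2(w)+\Phi_3(w)\big).$$
In any sequence of blocks, an up block has signs $+++$ and a down block has signs $---$. Hence $\Phi(y_n)=\nu(y_n)$, and $\Phi$ vanishes on $K$.

It remains to check that an operation lowers $\Phi$ by at most its cost. Deleting $j$ lowers $\Phi$ by exactly $\gamma$. The value $\Phi_i(w)$ depends only on the subsequence of letters $a_i,b_i,c_i,t_i$, so any other operation affects at most one $\Phi_i$. The possibilities are these.

- Transposing two of $a_i,b_i,c_i$ changes at most three signs.
- Transposing one of them with $t_i$ moves one sign to a neighbouring stretch.
- Deleting one of them removes one sign and changes at most one other.
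- Deleting $t_i$ merges two stretches, which cannot lower the sum of minima.

Each lowers $\Phi_i$ by at most 3, and so lowers $\Phi$ by at most 1, as required.

*Case $\gamma=\infty$.* Let $\tau=t_1t_1g_0$, where $g_0$ consists of two copies of each of the other 15 letters of $\Sigma$. Then $y_nt_1t_1\in Y$ and $g_0\in G$. Take $C=|\tau|=32$. It suffices to prove that $d(y_n\tau,vg)\ge\nu(y_n)$ whenever $v\in K$, $g\in G$ and this distance is finite.

An optimal trace is a letter-preserving bijection, and its cost is its number of crossings. By Lemma 1 it matches the occurrences of each letter in order. So the letters of an up, down or ballast block of $y_n$ are either sent onto a single block of $v$, or all sent into $g$. Some letter is absent from $g$, and its two copies in $\tau$ are sent into $v$. Every letter of $y_n$ that is sent into $g$ crosses both copies.

Say that an up, down or ballast block of $y_n$ *owns* a crossing if one of the two letters is in the block, and the other is in the same block, is some $t_i$, or lies in $\tau$. No crossing has two owners.

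A ballast block sent onto $\bar\pi$ owns at least 6 crossings. One sent into $g$ owns at least 8.

In each $i$-stretch of $y_n$, pair off the up and down blocks of index $i$. We claim that each pair owns a crossing. This is clear if either block is sent into $g$ or onto a block of the other kind. Otherwise their images are an up block and a down block of $v$, and so have a $t_i$ between them. In $y_n\tau$ that occurrence of $t_i$ lies before both blocks or after both. It therefore crosses one of them.

The number of crossings is thus at least 6 for each ballast block plus $1/2$ for each up or down block. This is $\nu(y_n)$. ∎

**Theorem 14.** *Let $\alpha=\beta=\infty$ and $0<\delta<\gamma$. From a two-counter machine one can construct a deterministic automaton for a prefix-closed language $L$, over at most 17 letters, such that:*

1. *if the machine does not halt, then $m_L$ is contractible;*
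2. *if it halts, there is $\lambda>0$ such that $m_L(w)-m_L(w\diamond)\ge\lambda|w|$ for infinitely many words $w$.*

*Proof.* Let $L=KG\cup\diamond YG$, with $R$ from Lemma 10. By Lemma 11, Lemma 9 applies to $L$. If the machine does not halt, Lemma 12 gives contractibility. If it halts, put $w_n=y_n\tau$. Lemmas 9 and 13 give $m_L(w_n)-m_L(w_n\diamond)\ge n\eta-C$, and $|w_n|$ grows linearly with $n$. ∎

Non-halting of two-counter machines is $\Pi^0_1$-complete (Minsky 1967), so CONTRACTIBILITY is $\Pi^0_1$-hard. It also lies in $\Pi^0_1$: only finitely many words can be reached from $w$ by deletions and transpositions, so $m(w)$ is computable. This proves the second part of Theorem 4.

### 4.3 Measures with Free Transposition

Let $0=\delta<\mu$. By Corollary 3 we must decide whether $\Psi(L)$ is downward closed. For the lower bound we adapt the reduction by which Haase and Hofman (2016) proved hardness of inclusion between Parikh images. The use of two coordinates per atom, the treatment of disjunction, and the padding of coordinates beyond a bound on small solutions are theirs. Here the outcome has to be a question about a single prefix-closed deterministic automaton.

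A *flat expression* over a finite set $\Delta$ of coordinates is built from sets $\{v\}$ and $\mathbb Nv$, with $v\in\mathbb N^\Delta$ written in unary, by union and by sum of sets. We identify an expression with the set it denotes.

**Lemma 15.** *Deciding whether a flat expression is downward closed is coNEXP-hard.*

*Proof.* Deciding the truth over $\mathbb N$ of a sentence $\forall\vec x\,\exists\vec y\,\psi$, where $\psi$ is a positive Boolean combination of linear inequalities with unary coefficients, is coNEXP-complete (Grädel 1989; Haase 2014; see Haase and Hofman 2016, Proposition 4). We may assume that $\vec x$ is nonempty. By adding slack variables to $\vec y$, we may take the atoms to be equations $\ell_i(\vec x,\vec y)=r_i(\vec x,\vec y)$ with non-negative coefficients and constants. Each occurrence of an atom gets its own index $i$.

We use the following bound of von zur Gathen and Sieveking (1978). If an integer system $A\vec y=\vec b$ has a solution in $\mathbb N^t$, it has one with entries at most $(t+1)D$, where $D\ge1$ bounds the absolute values of the subdeterminants of $(A\mid\vec b)$. Apply this to the atoms satisfied by a witness $\vec y$ for $\vec x$. Only the column $\vec b$ depends on $\vec x$. We can therefore compute a polynomially bounded $H$ such that every $\vec x$ with a witness has one satisfying
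$$\ell_i(\vec x,\vec y),\ r_i(\vec x,\vec y)\ \le\ 2^H(1+\max_jx_j)\quad\text{for all }i.\tag{3}$$

Let $\Delta$ have a coordinate $X_j$ for each $x_j$, coordinates $P_i,Q_i$ for each atom, and coordinates $C_0,\dots,C_H$. Call $v\in\mathbb N^\Delta$ *standard* if, for all $i$, $j$ and $h<H$,
$$v(P_i)=v(Q_i),\qquad v(C_0)>2v(X_j),\qquad v(C_{h+1})>2v(C_h),\qquad v(P_i)>2v(C_H).$$
Every $\vec x$ is the $X$-part of some standard vector. In any such vector, $v(P_i)$ and $v(Q_i)$ are at least the bound in (3).

The set $N$ of non-standard vectors has a flat expression of polynomial size. Indeed, on two coordinates $A,B$ with unit vectors $e_A,e_B$, the conditions $v(A)<v(B)$ and $v(A)\le2v(B)$ define, respectively,
$$\{e_B\}+\mathbb Ne_B+\mathbb N(e_A+e_B)\qquad\text{and}\qquad\mathbb Ne_B+\mathbb N(e_A+e_B)+\mathbb N(2e_A+e_B).$$
The other coordinates are made arbitrary by adding multiples of their unit vectors.

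Let $V$ be the set of vectors that, for some $\vec x$ and $\vec y$, have $X$-part $\vec x$, entries $\ell_i(\vec x,\vec y)$ at $P_i$ and $r_i(\vec x,\vec y)$ at $Q_i$, and arbitrary entries at the $C_h$. It is the sum of a singleton and polynomially many sets $\mathbb Nv$.

For a subformula $\phi$ of $\psi$, let $U(\phi)$ be the set of vectors supported on the coordinates $P_i,Q_i$ of its atoms. Put $S(\phi)=\mathbb N(e_{P_i}+e_{Q_i})$ if $\phi$ is atom $i$, and
$$S(\phi\wedge\phi')=S(\phi)+S(\phi'),\qquad S(\phi\vee\phi')=\big(S(\phi)+U(\phi')\big)\cup\big(U(\phi)+S(\phi')\big).$$
By induction, $S(\phi)$ consists of the $s\in U(\phi)$ that make $\phi$ true when atom $i$ is read as $s(P_i)=s(Q_i)$.

Let $E=N\cup(V+S(\psi))$. This expression has polynomial size. Let $v$ be standard, with $X$-part $\vec x$. Suppose $v=v'+s$, where $v'\in V$ arises from $(\vec x,\vec y)$ and $s\in U(\psi)$. Then $s(P_i)=s(Q_i)$ iff atom $i$ holds at $(\vec x,\vec y)$, so $s\in S(\psi)$ iff $\vec y$ is a witness. By (3), if $\vec x$ has a witness then it has one for which such a decomposition exists. Hence $v\in E$ iff $\vec x$ has a witness.

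So the sentence is true iff $E=\mathbb N^\Delta$. Every vector lies below a non-standard one, so this holds iff $E$ is downward closed. ∎

**Lemma 16.** *From a flat expression $E$ one can construct, in polynomial time, a deterministic automaton for a prefix-closed language $L$ such that $\Psi(L)$ is downward closed iff $E$ is.*

*Proof.* Regard $\Delta$ as an alphabet and add the letters 0 and 1. Let $u_v$ be a word with Parikh vector $v$. Let $\kappa(F)$ be the number of leaves of an expression $F$ plus its number of union signs. Define
$$W(\{v\})=u_v01,\qquad W(\mathbb Nv)=u_v^*01,\qquad W(F+F')=W(F)W(F'),$$
$$W(F\cup F')=01\,W(F)\,(01)^{\kappa(F')}\ \cup\ 10\,W(F')\,(01)^{\kappa(F)}.$$
By induction, every word of $W(F)$ ends in 1 and contains exactly $\kappa(F)$ copies of each of 0 and 1. Erasing these two letters gives a language with Parikh image $F$. The same induction gives a partial deterministic automaton of polynomial size for $W(F)$, with one final state and no transition leaving that state.

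With $\kappa=\kappa(E)$, let
$$L=W(E)\ \cup\ \{w:\ |w|_0\le\kappa,\ |w|_1\le\kappa,\ |w|_0+|w|_1<2\kappa\}.$$
This language is prefix-closed, and a product construction gives the automaton. Its Parikh image consists of $E\times\{(\kappa,\kappa)\}$ and all vectors whose counts of 0 and 1 are at most $\kappa$ but not both equal to $\kappa$. It is downward closed iff $E$ is. ∎

**Proposition 17.** *If $0=\delta<\mu$, then CONTRACTIBILITY is coNEXP-complete.*

*Proof.* Hardness follows from Corollary 3 and Lemmas 15 and 16. For membership, let $L^-=\{xy: xay\in L\text{ for some letter }a\}$. Then $\Psi(L)$ is downward closed iff $\Psi(L\cup L^-)=\Psi(L)$, and $L\cup L^-$ has an automaton of polynomial size. Equality of the Parikh images of two regular or context-free grammars is in coNEXP (Huynh 1985). ∎

This completes the proof of Theorem 4.

## 5 Discussion

The same arguments classify the soft CFG constraint, whose language is given by a context-free grammar.

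**Corollary 18.** *For fixed weights and context-free grammars as input, contractibility of the open edit-based measure is undecidable if $0<\delta<\mu$, and coNEXP-complete if $0=\delta<\mu$.*

*Proof.* For the first claim, use the construction of Proposition 8 with two deterministic context-free languages $L_1,L_2$. Emptiness of their intersection is undecidable (Hopcroft and Ullman 1979). Each $N_i$ is deterministic context-free, hence so is its complement $M_i$, and so $L$ is context-free.

For the second claim, a grammar for the prefix-closure $L$ can be computed in polynomial time (Maher 2017, Proposition 10). So can a grammar for $L^-$, which is the image of $L$ under a two-state transducer. The proof of Proposition 17 then applies. ∎

For an uncontractible measure, Maher proposes filtering with a contractible approximation. The tightest one is $m^*(w)=\inf_um(wu)$. In the first case of Theorem 14 we have $m^*=m$. In the second, $m^*(w)\le m(w\diamond)$ shows that $m(w)-m^*(w)$ is unbounded. So, for the weights of that theorem, it is also undecidable whether any contractible approximation stays within an additive constant of $m$.

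Theorem 4 also shows that forbidding an operation differs from making it very expensive. For $0<\delta<\mu$, any finite price for insertion or substitution makes the problem for automata decidable.

Wagner (1975) studied how the choice among these four operations affects the complexity of the distance between two words. There, transposition with insertion and transposition with deletion are symmetric, and both are NP-hard over unbounded alphabets. Contractibility separates them. When transposition is the cheaper operation and is not free, the first gives a PSPACE-complete problem and the second an undecidable one.

Lemma 9 relates contractibility to the repair of one regular language into another. For Levenshtein distance, Benedikt et al. (2011a) showed that deciding whether a given constant bounds the repair cost is PSPACE-complete, and our upper bound in Section 4.1 is in the same spirit. They also showed that the asymptotic cost per letter is computable (Benedikt et al. 2011b). Fisman and Meirom (2026) study related asymptotic distances, and Aiswarya et al. (2024) study edit distances, including transposition distance, between transducers. By contrast, Lemmas 12 and 13 show that, with only deletions and strictly cheaper transpositions of cost 1, it is undecidable whether the asymptotic cost per letter exceeds 1.

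Comparison of general min-plus automata is undecidable (Krob 1994). The idea of letting an error in a counter computation lower a minimum comes from the proof of that fact by Almagor et al. (2011). A min-plus automaton can put arbitrary weights on its transitions and must read its input faithfully. An edit-based measure has four fixed weights, and an edit may tamper with the encoding itself. Lemma 13 is needed to overcome this difference.

## 6 Conclusions

An open edit-based soft constraint is contractible exactly when every final removal from the prefix-closure of its language is repairable. For languages given by finite automata, this characterization determines the complexity of contractibility for every fixed choice of rational or infinite weights. Outside the range in which contractibility is automatic, the problem is PSPACE-complete, coNEXP-complete or undecidable, even for deterministic automata.

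The characterization also gives a simple sufficient condition. If a prefix-closed language is closed under erasing the last occurrence of any letter, then closed filtering is safe for its open soft constraint under all weights.

## References

Aiswarya, C., Manuel, A., and Sunny, S. 2024. Edit distance of finite state transducers. In *ICALP 2024*. 125:1–125:20.

Almagor, S., Boker, U., and Kupferman, O. 2011. What's decidable about weighted automata? In *ATVA 2011*. 482–491.

Barták, R. 2003. Dynamic global constraints in backtracking based environments. *Annals of Operations Research 118*, 101–119.

Benedikt, M., Puppis, G., and Riveros, C. 2011a. Regular repair of specifications. In *LICS 2011*.

Benedikt, M., Puppis, G., and Riveros, C. 2011b. The cost of traveling between languages. In *ICALP 2011*.

Brzozowski, J. A., Shallit, J., and Xu, Z. 2009. Decision problems for convex languages. In *LATA 2009*. 247–258.

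Fisman, D. and Meirom, G. 2026. Asymptotic Hausdorff and language similarity. In *ICALP 2026*. arXiv:2605.09668.

Grädel, E. 1989. Dominoes and the complexity of subclasses of logical theories. *Annals of Pure and Applied Logic 43*, 1–30.

Haase, C. 2014. Subclasses of Presburger arithmetic and the weak EXP hierarchy. In *CSL-LICS 2014*.

Haase, C. and Hofman, P. 2016. Tightening the complexity of equivalence problems for commutative grammars. In *STACS 2016*. Numbering follows arXiv:1506.07774.

Hopcroft, J. and Ullman, J. 1979. *Introduction to Automata Theory, Languages and Computation*. Addison-Wesley.

Huynh, D. T. 1985. The complexity of equivalence problems for commutative grammars. *Information and Control 66*, 103–121.

Kozen, D. 1977. Lower bounds for natural proof systems. In *FOCS 1977*. 254–266.

Krob, D. 1994. The equality problem for rational series with multiplicities in the tropical semiring is undecidable. *International Journal of Algebra and Computation 4*, 405–425.

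Lowrance, R. and Wagner, R. A. 1975. An extension of the string-to-string correction problem. *Journal of the ACM 22*, 177–183.

Maher, M. J. 2017. Contractibility for open global constraints. *Theory and Practice of Logic Programming 17*. Numbering follows the arXiv version.

Minsky, M. 1967. *Computation: Finite and Infinite Machines*. Prentice-Hall.

Pesant, G. 2004. A regular language membership constraint for finite sequences of variables. In *CP 2004*. 482–495.

van Hoeve, W. J., Pesant, G., and Rousseau, L. 2006. On global warming: Flow-based soft global constraints. *Journal of Heuristics 12*, 347–373.

von zur Gathen, J. and Sieveking, M. 1978. A bound on solutions of linear integer equalities and inequalities. *Proceedings of the AMS 72*, 155–158.

Wagner, R. A. 1975. On the complexity of the extended string-to-string correction problem. In *STOC 1975*. 218–223.
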